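\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\Gauss}{\mathrm{Gauss}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\range}{\mathrm{range}}
\newcommand{\logdet}{\mathrm{logdet}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Bsc}{\mathscr{B}}
\newcommand{\Csc}{\mathscr{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Fastest Convergence and Largest Overshoot of the Regularized Geometric Jensen-Shannon Divergence Between Equivalent Gaussian Measures}
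\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minh and Nielsen showed that their Regularized Geometric Jensen-Shannon divergence between equivalent zero-mean Gaussian measures on a Hilbert space converges to the exact divergence as the regularization parameter $\gamma$ tends to zero. We determine how fast such convergence can be, for distinct, equivalent, nondegenerate Gaussian measures and any weight $0<\alpha<1$. With equal means or commuting covariances, the error is at least a multiple of $\gamma$. In general it can be asymptotic to $\sqrt{\gamma}\,e^{-c/\sqrt{\gamma}}$ for any given $c>0$, but no pair has error $O(e^{-c/\sqrt{\gamma}})$ for every $c$. In the equivalence class of a measure whose covariance eigenvalues are $ak^{-p}$, up to square-summable relative errors, the fastest rate is $\exp(-c\gamma^{-1/\max(p,2)})$; for $p\geq2$ the best $c$ is found within a factor of six. The regularized divergence can also exceed the exact one, by a factor whose supremum is $1+1/(2\sqrt{\alpha(1-\alpha)})$.
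\end{abstract}

\section{Introduction}

We begin by recalling the geometric Jensen-Shannon divergence and its regularization. Throughout, $0<\alpha<1$ is fixed and $\beta=\alpha(1-\alpha)$.

\medskip\noindent{\bf Geometric Jensen-Shannon divergence}. Let $\mu_0,\mu_1$ be equivalent probability measures with densities $p_0,p_1$ relative to a measure $\nu$. Their geometric mixture $\mu_\alpha$ has density $p_0^{1-\alpha}p_1^{\alpha}/Z_\alpha$, where $Z_\alpha=\int p_0^{1-\alpha}p_1^\alpha\,d\nu$. With $\KL$ denoting the Kullback-Leibler divergence, Nielsen \cite{N19} defined
\begin{equation}
\JS_{G_\alpha}(\mu_0||\mu_1)=(1-\alpha)\KL(\mu_0||\mu_\alpha)+\alpha\KL(\mu_1||\mu_\alpha).
\end{equation}
Expanding the logarithms gives
\begin{equation}\label{eq:JB}
\JS_{G_\alpha}(\mu_0||\mu_1)=\beta\,[\KL(\mu_0||\mu_1)+\KL(\mu_1||\mu_0)]+\log Z_\alpha .
\end{equation}
For $\alpha=1/2$ this is Proposition 3 of \cite{N25}, a paper which also notes that the divergence is not an $f$-divergence.

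\medskip\noindent{\bf Regularization on Hilbert space}. For Gaussian measures $\mu_i=\Ncal(m_i,C_i)$ on a Hilbert space, Minh and Nielsen \cite{MN} introduced a regularized divergence $\JS^\gamma_{G_\alpha}$. It is obtained by replacing $C_i$ with $C_i+\gamma I$ and using the Log-Det divergences of \cite{M17}. They proved \cite[Theorem 5]{MN} that the error
\begin{equation}
E(\gamma)=\JS^\gamma_{G_\alpha}(\mu_0||\mu_1)-\JS_{G_\alpha}(\mu_0||\mu_1)
\end{equation}
tends to zero as $\gamma\to0^+$ for equivalent measures with zero means. The corresponding limits for the regularized Kullback-Leibler and R\'enyi divergences are due to Minh \cite{M21}. None of these limit theorems gives a rate.

\medskip\noindent{\bf Contributions}. We ask how far the limit theorem of \cite{MN} can be improved for a pair of distinct, equivalent, nondegenerate Gaussian measures. In its original zero-mean setting, the limit is approached from below and the error is never $o(\gamma)$. This remains true whenever the means agree or the covariances commute (Proposition \ref{prop:sat}). Outside these cases both statements can fail, and we find the extent of each failure.
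\begin{enumerate}
\item The error can be as small as $e^{-c/\sqrt\gamma}$ for any given $c$, but not for all $c$ at once (Theorem \ref{thm:universal}).
\item In an equivalence class with eigenvalues $ak^{-p}$, up to square-summable relative errors, the fastest rate is $\exp(-c\gamma^{-1/\max(p,2)})$ (Theorem \ref{thm:class}). The transition at $p=2$ occurs at the eigenvalue decay of Brownian motion.
\item The ratio $\JS^\gamma_{G_\alpha}/\JS_{G_\alpha}$ has supremum $1+1/(2\sqrt\beta)$, which equals $2$ for $\alpha=1/2$. More generally, we find the closure of the joint range of these ratios at any finite number of increasing parameters (Theorem \ref{thm:paths}).
\end{enumerate}
The fast examples come from a construction that prescribes the asymptotic error (Theorem \ref{thm:prescribed}).

\medskip\noindent{\bf Classical ingredients}. Proposition \ref{prop:sat} is an analogue of saturation in Tikhonov regularization \cite{EHN}. The lower bounds use standard uniqueness theorems for analytic functions \cite{Boas,Levin}. Partial fractions of the reciprocal of a canonical product are a familiar source of signed measures with vanishing moments, see e.g.\ \cite{BS}. The main work here is to realize such cancellation with an actual pair of Gaussian measures. This requires different covariances, and so produces nonlinear trace and determinant terms which must also be cancelled beyond all orders.

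\section{Background on Gaussian measures and regularization}

Let $\Hcal$ be a real separable Hilbert space, infinite-dimensional unless stated otherwise. A covariance operator is positive and trace class, and a Gaussian measure is \emph{nondegenerate} if its covariance is injective. A bounded operator is \emph{positive definite} if it is positive and has a bounded inverse. We write $x^{\pm}=\max(\pm x,0)$.

\medskip\noindent{\bf Equivalence classes}. For a nondegenerate $\mu_*=\Ncal(m_*,C_*)$, let $\Gauss(\Hcal,\mu_*)$ be the set of Gaussian measures equivalent to $\mu_*$. By the Feldman-H\'ajek Theorem \cite{Bog}, $\Ncal(m,C)$ belongs to this set if and only if $m-m_*\in\range(C_*^{1/2})$ and $C=C_*^{1/2}(I+K)C_*^{1/2}$, with $K$ self-adjoint Hilbert-Schmidt and $I+K$ positive definite. We call a pair $\mu_i=\Ncal(m_i,C_i)$, $i=0,1$, \emph{admissible} if the two measures are nondegenerate, equivalent and distinct.

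\medskip\noindent{\bf The regularized divergence}. For a pair of Gaussian measures and $\gamma>0$, put
\[
m=m_1-m_0,\qquad \Delta=C_1-C_0,\qquad C_2=\alpha C_0+(1-\alpha)C_1,
\]
and for $i=0,1,2$ put
\[
A_i=C_i+\gamma I,\qquad q_i(\gamma)=\la m,A_i^{-1}m\ra,\qquad D_i(w)=\det(I+wC_i),
\]
where $\det$ is the Fredholm determinant. Let
\[
H=[(1-\alpha)A_0^{-1}+\alpha A_1^{-1}]^{-1},\qquad \bar m=H[(1-\alpha)A_0^{-1}m_0+\alpha A_1^{-1}m_1],
\]
and $d^1_{\logdet}[A,B]=\tr(B^{-1}A-I)-\log\det(B^{-1}A)$. Definition 1 of \cite{MN} reads
\begin{align}
\JS^\gamma_{G_\alpha}(\mu_0||\mu_1)&=\frac{1-\alpha}{2}\left(\|H^{-1/2}(m_0-\bar m)\|^2+d^1_{\logdet}[A_0,H]\right)\nonumber\\
&\quad+\frac{\alpha}{2}\left(\|H^{-1/2}(m_1-\bar m)\|^2+d^1_{\logdet}[A_1,H]\right).\label{eq:def}
\end{align}
We denote this quantity by $F(\gamma)$ and set $F(0)=\JS_{G_\alpha}(\mu_0||\mu_1)$, so that $E(\gamma)=F(\gamma)-F(0)$. For an admissible pair, $0<F(0)<\infty$.

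\medskip\noindent{\bf Known formulas and limits}. We use the following two results. The first is Theorem 4 of \cite{MN} with reference measure $\mu_0$, written in terms of eigenvalues.

\begin{theorem}[\cite{MN}]\label{thm:MN}
Let $\mu_i=\Ncal(0,C_i)$ be nondegenerate and equivalent, with $C_1=C_0^{1/2}(I+K_0)C_0^{1/2}$. Then $F(0)=\tr\,\varphi(K_0)$, where
\[
\varphi(s)=\frac{\beta}{2}\frac{s^2}{1+s}+\frac{1-\alpha}{2}\log(1+s)-\frac12\log(1+(1-\alpha)s),\qquad s>-1.
\]
\end{theorem}

\begin{theorem}[\cite{M21}, Theorems 2 and 3]\label{thm:Minh}
For nondegenerate equivalent Gaussian measures and $i=0,1$,
\begin{align*}
\lim_{\gamma\to0^+}\tfrac12\left(q_i(\gamma)+d^1_{\logdet}[A_{1-i},A_i]\right)&=\KL(\mu_{1-i}||\mu_i),\\
\lim_{\gamma\to0^+}\left(\frac\beta2q_2(\gamma)+\frac12\log\frac{D_2(1/\gamma)}{D_0(1/\gamma)^\alpha D_1(1/\gamma)^{1-\alpha}}\right)&=-\log Z_\alpha .
\end{align*}
\end{theorem}

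Together with Eq.\eqref{eq:JB}, the second result implies $E(\gamma)\to0$ for arbitrary means. We record this in Lemma \ref{lem:decomp}.

\section{Fastest Convergence of the Regularized Geometric Jensen-Shannon Divergence}

{\bf Saturation}. We start with two cases in which the error cannot be small. The first contains the setting of \cite[Theorem 5]{MN}.

\begin{proposition}[\textbf{Saturation at first order}]\label{prop:sat}
Let $(\mu_0,\mu_1)$ be admissible, with $m_0=m_1$ or $C_0C_1=C_1C_0$. Then $F$ is nonincreasing, and there is $c>0$ such that $E(\gamma)\le-c\gamma$ for $0<\gamma\le1$.
\end{proposition}

Convergence can be arbitrarily slow even in these cases. If $C_0=C_1$ has eigenpairs $(\lambda_k,\phi_k)$, then $|E(\gamma)|\ge\frac\beta4\sum_{\lambda_k\le\gamma}\la m,\phi_k\ra^2/\lambda_k$, which is a tail of an arbitrary convergent series with nonnegative terms. Our concern is the opposite extreme.

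\medskip\noindent{\bf Beyond saturation}. To measure fast convergence, define
\[
\rho_p(\mu_0,\mu_1)=\liminf_{\gamma\to0^+}\gamma^{1/p}\log\frac1{|E(\gamma)|}\in[0,\infty].
\]
This is the supremum of all $c\geq0$ for which $E(\gamma)=O(\exp(-c\gamma^{-1/p}))$.

\begin{theorem}[\textbf{Fastest convergence over all admissible pairs}]\label{thm:universal}
\leavevmode
\begin{enumerate}
\item[(i)] Every admissible pair satisfies $\rho_2(\mu_0,\mu_1)<\infty$.
\item[(ii)] For every $c>0$ there is an admissible pair on $\Hcal$, with $C_1-C_0$ of rank two, such that
\[
E(\gamma)=(1+o(1))\sqrt\gamma\,e^{-c/\sqrt\gamma}\qquad\text{as }\gamma\to0^+.
\]
\end{enumerate}
\end{theorem}

The framework of \cite{MN} fixes a class $\Gauss(\Hcal,\mu_*)$. Within a class, the answer depends on the eigenvalues $\lambda_1^*\ge\lambda_2^*\ge\cdots$ of $C_*$.

\begin{theorem}[\textbf{Fastest convergence in an equivalence class}]\label{thm:class}
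Let $\mu_*$ be nondegenerate, with $\lambda_k^*=ak^{-p}(1+\delta_k)$, where $a>0$, $p>1$ and $\sum_k\delta_k^2<\infty$. Put $\tau=\pi a^{1/p}/\sin(\pi/p)$.
\begin{enumerate}
\item[(i)] If $p\ge2$, then every pair of distinct measures in $\Gauss(\Hcal,\mu_*)$ has $\rho_p\le6\tau$, and some pair has $\rho_p=\tau$.
\item[(ii)] If $p<2$, then every such pair has $\rho_2<\infty$, and every value of $\rho_2$ in $(0,\infty)$ occurs.
\end{enumerate}
\end{theorem}

Here $\log\det(I+C_*/\gamma)=(\tau+o(1))\gamma^{-1/p}$. Thus for $p\geq2$ the fastest rate is, on the logarithmic scale, a negative power of the Fredholm determinant. We do not determine this power, only that it lies between $1$ and $6$. For the Wiener measure on $L^2[0,1]$ we have $\lambda_k^*=\pi^{-2}(k-\frac12)^{-2}$, so that $p=2$ and $\tau=1$.

\medskip\noindent{\bf Prescribing the error}. The examples in both theorems are instances of the following result.

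\begin{theorem}[\textbf{Gaussian pairs with a prescribed error}]\label{thm:prescribed}
Let $(\lambda_k)_{k\in J}$ be a finite or countable family of distinct positive numbers with finite sum. Let $(r_k)_{k\in J}$ be real numbers such that
\begin{equation}\label{eq:cond}
\sum_k|r_k|<\infty,\qquad\sum_kr_k\ne0,\qquad\kappa:=\sup_k\sum_{j\ne k}\frac{|r_j|\lambda_k}{|\lambda_k-\lambda_j|}<\infty .
\end{equation}
Then there is an admissible pair on $\R^2\oplus\ell^2(J)$ such that
\begin{equation}\label{eq:prescribed}
E(\gamma)=(1+o(1))\sum_kr_k\frac{\gamma}{\gamma+\lambda_k}\qquad\text{as }\gamma\to0^+.
\end{equation}
Moreover $m_0=0$, the eigenvalues of $C_0$ are the $\lambda_k$ and two further numbers, and $C_1-C_0$ has rank two.
\end{theorem}

As an example, take $\lambda_k=2^{-k^3}$ and $r_k=(-2)^{-k}$, $k\geq1$. At $\gamma=\sqrt{\lambda_{k-1}\lambda_k}$ the sum in Eq.\eqref{eq:prescribed} equals $\frac23(-2)^{-k}+o(2^{-k})$, so $E$ has zeros accumulating at $0$. This is why the lower bounds above are stated along a sequence of values of $\gamma$, through the $\liminf$ in $\rho_p$.

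\begin{corollary}\label{cor:general}
\leavevmode
\begin{enumerate}
\item[(i)] For every nondegenerate $\mu_*$ on $\Hcal$, some pair of distinct measures in $\Gauss(\Hcal,\mu_*)$ satisfies $E(\gamma)=O(\gamma^n)$ for all $n$.
\item[(ii)] On $\R^n$, $n\ge3$, some admissible pair has $E(\gamma)=(1+o(1))\gamma^{n-2}$. Every admissible pair on $\R^n$ has $|E(\gamma)|\ge c\gamma^{6n-1}$ for small $\gamma$, with $c>0$ depending on the pair.
\end{enumerate}
\end{corollary}

\section{Largest Overshoot of the Regularized Geometric Jensen-Shannon Divergence}

The error in Theorem \ref{thm:universal}(ii) is positive for small $\gamma$, so regularization can increase the divergence. The next result says that the total increase of $F$ on $[\gamma,\infty)$ is at most $F(\gamma)/(2\sqrt\beta)$. Up to normalization, the choice of parameters and closure, this is the only constraint on the values of $F$.

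\begin{theorem}[\textbf{Joint range of the regularized divergences}]\label{thm:paths}
Let $n\ge1$. Consider the vectors $(F(\gamma_i)/F(0))_{i=0}^n$, for all admissible pairs on $\Hcal$ and all $0=\gamma_0<\gamma_1<\dots<\gamma_n$. The closure of this set consists exactly of the vectors $(y_i)_{i=0}^n$ with $y_0=1$ and
\begin{equation}\label{eq:polytope}
2\sqrt\beta\sum_{j=i}^{n-1}(y_{j+1}-y_j)^+\le y_i,\qquad0\le i\le n.
\end{equation}
In particular, over all admissible pairs and all $\gamma>0$,
\begin{equation}\label{eq:overshoot}
\sup\frac{\JS^\gamma_{G_\alpha}(\mu_0||\mu_1)}{\JS_{G_\alpha}(\mu_0||\mu_1)}=1+\frac1{2\sqrt{\alpha(1-\alpha)}},
\end{equation}
and the supremum is the same on $\R^3$.
\end{theorem}

\noindent{\bf Finite-dimensional setting}. On $\R^3$, $F(\gamma)$ is the exact divergence after adding independent $\Ncal(0,\gamma I)$ noise. By Eq.\eqref{eq:overshoot}, such noise can multiply the symmetric ($\alpha=1/2$) geometric Jensen-Shannon divergence between two Gaussian measures by a factor arbitrarily close to $2$, and never by more.

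\section{Proofs of Main Results}

\subsection{Decomposition of the divergence and proof of saturation}

For positive definite $A_0,A_1$ with $A_1-A_0$ trace class, let $A_2=\alpha A_0+(1-\alpha)A_1$ and
\[
\Phi(A_0,A_1,m)=\frac\beta2\la m,(A_0^{-1}+A_1^{-1}-A_2^{-1})m\ra+\tr\,\varphi\big(A_0^{-1/2}(A_1-A_0)A_0^{-1/2}\big).
\]
The function $\Phi$ is additive over orthogonal direct sums. Its last term depends only on the eigenvalues of $A_0^{-1}A_1-I$. Hence
\begin{equation}\label{eq:congruence}
\Phi(UA_0U^*,UA_1U^*,Um)=\Phi(A_0,A_1,m)
\end{equation}
for every bounded $U$ with bounded inverse.

\begin{lemma}\label{lem:decomp}
For $\gamma>0$,
\begin{equation}\label{eq:decomp}
F(\gamma)=\Phi(C_0+\gamma I,C_1+\gamma I,m)=\frac\beta2(q_0+q_1-q_2)(\gamma)+V(\gamma),
\end{equation}
where, with $K_\gamma=A_0^{-1/2}\Delta A_0^{-1/2}$,
\begin{equation}\label{eq:V}
V(\gamma)=\tr\,\varphi(K_\gamma)=\frac\beta2\tr[(A_0^{-1}-A_1^{-1})\Delta]-\frac12\log\frac{D_2(1/\gamma)}{D_0(1/\gamma)^\alpha D_1(1/\gamma)^{1-\alpha}} .
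\end{equation}
For nondegenerate equivalent measures, $F(\gamma)\to F(0)$ as $\gamma\to0^+$.
\end{lemma}

\begin{proof}
We have $H^{-1}=A_0^{-1}A_2A_1^{-1}=A_1^{-1}A_2A_0^{-1}$, and so $A_0^{-1}HA_1^{-1}=A_1^{-1}HA_0^{-1}=A_2^{-1}$. Also $\bar m-m_0=\alpha HA_1^{-1}m$ and $m_1-\bar m=(1-\alpha)HA_0^{-1}m$. The two mean terms in Eq.\eqref{eq:def} therefore add up to
\[
\frac\beta2\la m,[\alpha A_1^{-1}HA_1^{-1}+(1-\alpha)A_0^{-1}HA_0^{-1}]m\ra .
\]
By the definition of $H$, the two operators in the bracket equal $A_1^{-1}-(1-\alpha)A_2^{-1}$ and $A_0^{-1}-\alpha A_2^{-1}$. This gives the mean term of Eq.\eqref{eq:decomp}. Next,
\[
H^{-1}A_0=A_1^{-1}A_2=I-\alpha A_1^{-1}\Delta,\qquad H^{-1}A_1=A_0^{-1}A_2=I+(1-\alpha)A_0^{-1}\Delta .
\]
Substituting these in the Log-Det terms gives the last expression in Eq.\eqref{eq:V}. Writing it in the eigenvalues of $K_\gamma$ gives $\tr\,\varphi(K_\gamma)$.

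It follows that $F(\gamma)$ is $\beta$ times the sum over $i=0,1$ of the first expression in Theorem \ref{thm:Minh}, minus the second expression. The limit now follows from Eq.\eqref{eq:JB}.
\end{proof}

For an admissible pair, the functions $q_i$ are nonnegative and nonincreasing, with finite limits $q_i(0)=\|C_i^{-1/2}m\|^2$. Lemma \ref{lem:decomp} and Theorem \ref{thm:MN}, applied to the centered measures, give $V(\gamma)\to V(0):=\tr\,\varphi(K_0)$. Thus $F=\frac\beta2(q_0+q_1-q_2)+V$ on $[0,\infty)$.

\begin{lemma}\label{lem:V}
For an admissible pair, $V$ is nonnegative and nonincreasing on $[0,\infty)$. If $C_0\ne C_1$, then there is $c>0$ such that $V(0)-V(\gamma)\ge c\gamma$ for $0<\gamma\le1$.
\end{lemma}

\begin{proof}
We have $\varphi(0)=0$ and
\[
\varphi'(s)=\frac\beta2\,\frac s{1+s}\left[1+\frac1{1+s}-\frac1{1+(1-\alpha)s}\right].
\]
The bracket is positive, because $1+(1-\alpha)s$ lies between $1$ and $1+s$. Hence $s\varphi'(s)>0$ for $s\neq0$, and $\varphi\geq0$.

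For $0\le\gamma'<\gamma$ we have $K_\gamma=WK_{\gamma'}W$, where
\[
W=(C_0+\gamma'I)^{1/2}(C_0+\gamma I)^{-1/2},\qquad\|W\|^2=\theta:=\frac{\|C_0\|+\gamma'}{\|C_0\|+\gamma}<1 .
\]
By the min-max principle, the $j$-th largest positive eigenvalue of $\pm K_\gamma$ is at most $\theta$ times that of $\pm K_{\gamma'}$. Hence $V(\gamma)\le\tr\,\varphi(\theta K_{\gamma'})\le V(\gamma')$. Taking $\gamma'=0$ and a nonzero eigenvalue $s$ of $K_0$, we obtain $V(0)-V(\gamma)\ge\varphi(s)-\varphi(\theta s)\ge c\gamma$ for $\gamma\leq1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sat}}]
If $m=0$, this is Lemma \ref{lem:V}. Otherwise $C_0$ and $C_1$ have a common orthonormal eigenbasis $(\phi_k)$, and
\[
(q_0+q_1-q_2)(\gamma)=\sum_k\la m,\phi_k\ra^2\left[\left(\frac1{t_k'+\gamma}-\frac1{t_k+\gamma}\right)+\frac1{t_k''+\gamma}\right].
\]
Here $t_k'\le t_k''$ are the eigenvalues of $C_0,C_1$ on $\phi_k$ in increasing order, and $t_k\in[t_k',t_k'']$ is that of $C_2$. The difference in parentheses is nonincreasing in $\gamma$. The last term decreases by at least a positive multiple of $\gamma$ on $[0,1]$. Since some $\la m,\phi_k\ra$ is nonzero, Lemma \ref{lem:V} completes the proof.
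\end{proof}

\subsection{Proof of the lower bounds on the error}

Fix an admissible pair, and let $(t_{ik},\phi_{ik})_k$ be the eigenpairs of $C_i$, $i=0,1,2$. By Lemma \ref{lem:decomp}, for $w>0$,
\begin{equation}\label{eq:series}
F(1/w)=\sum_{i=0}^2\sum_k\left[\frac{a_{ik}w}{1+t_{ik}w}+b_i\log(1+t_{ik}w)\right].
\end{equation}
Here $(b_0,b_1,b_2)=\frac12(\alpha,1-\alpha,-1)$, and
\[
a_{ik}=\tfrac\beta2\left[\la m,\phi_{ik}\ra^2+(-1)^i\la\phi_{ik},\Delta\phi_{ik}\ra\right]\quad(i=0,1),\qquad a_{2k}=-\tfrac\beta2\la m,\phi_{2k}\ra^2 .
\]
Both $\sum|a_{ik}|$ and $\sum t_{ik}$ are finite. Since $\log(1+tw)=\int_0^tw(1+sw)^{-1}ds$, there is a finite signed measure $\sigma$ with compact support in $[0,\infty)$ such that
\begin{equation}\label{eq:stieltjes}
F(1/w)=\int\frac w{1+tw}\,d\sigma(t).
\end{equation}
In particular $F(\gamma)\to0$ as $\gamma\to\infty$. Since $F(0^+)=F(0)>0$, the function $E$ is not constant on $(0,\infty)$.

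\begin{proof}[\textbf{Proof of Theorem \ref{thm:universal}(i)}]
Let $\sigma=\sigma_+-\sigma_-$ be the Jordan decomposition. For $\operatorname{Re}z>0$ define
\[
P_+(z)=\int\frac{d\sigma_+(t)}{z^{-1}+tz},\qquad P_-(z)=\frac{F(0)}z+\int\frac{d\sigma_-(t)}{z^{-1}+tz}.
\]
Both functions are holomorphic with nonnegative real part, and $P_+(x)-P_-(x)=E(x^{-2})/x$ for $x>0$. Therefore
\[
h=\frac1{1+P_-}-\frac1{1+P_+}=\frac{P_+-P_-}{(1+P_+)(1+P_-)}
\]
is holomorphic, $|h|\le2$, and $|h(x)|\le|E(x^{-2})|$ for $x\ge1$.

Suppose that $\rho_2=\infty$, and let $c>0$. The function $h_c(z)=e^{c(z-1)}h(z)$ has at most exponential growth in $\operatorname{Re}z\ge1$. It is bounded by $2$ on the line $\operatorname{Re}z=1$, and it is bounded on $[1,\infty)$. The Phragm\'en-Lindel\"of principle, applied in the two quadrants with vertex $1$, shows that $h_c$ is bounded in $\operatorname{Re}z\geq1$. Applied in that half-plane, it then gives $|h_c|\le2$. Letting $c\to\infty$ shows that $h=0$ for $\operatorname{Re}z>1$, and hence identically. Thus $E\equiv0$, a contradiction.
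\end{proof}

For the bound within a class we use three classical facts. For the first see \cite{KZ}, and for the other two see \cite{Boas,Levin}.
\begin{enumerate}
\item[(a)] On a half-line, $\|g'\|_\infty\le L_n\|g\|_\infty^{1-1/n}\|g^{(n)}\|_\infty^{1/n}$ for $n\geq2$, with $L_n$ depending only on $n$ (the Landau-Kolmogorov inequality).
\item[(b)] An entire function of exponential type zero that is bounded on $\R$ is constant.
\item[(c)] If $g\not\equiv0$ is entire, of exponential type and bounded on $\R$, then $\int_\R\frac{\log|g(x)|}{1+x^2}dx>-\infty$.
\end{enumerate}
Comparison with $\int_0^\infty\log(1+x^{-p})dx=\pi/\sin(\pi/p)$ also gives, with $\tau$ as in Theorem \ref{thm:class},
\begin{equation}\label{eq:tau}
\sum_{k\ge1}\log(1+awk^{-p})=\tau w^{1/p}+O(\log w),\qquad w\to\infty.
\end{equation}

\begin{proposition}\label{prop:six}
Let $\mu_*$ be nondegenerate, with $\limsup_kk^p\lambda_k^*\le a$ for some $p\ge2$ and $a>0$. Then every pair of distinct measures in $\Gauss(\Hcal,\mu_*)$ has $\rho_p\le6\tau$.
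\end{proposition}

\begin{proof}
Each $C_i$, $i=0,1,2$, has the form $C_*^{1/2}(I+K)C_*^{1/2}$ with $K$ compact. For any $\eta>0$, it is therefore bounded above by $(1+\eta)C_*$ plus an operator of finite rank. Arrange the $t_{ik}$ in decreasing order. The min-max principle gives $\limsup_kk^pt_{ik}\le a$. By Eq.\eqref{eq:tau}, the product $D=D_0D_1D_2$ satisfies
\begin{equation}\label{eq:Dgrowth}
\log D(w)^2\le(6\tau+o(1))w^{1/p},\qquad w\to+\infty .
\end{equation}

Put $\Ecal(w)=E(1/w)$. Differentiating Eq.\eqref{eq:series} gives
\begin{equation}\label{eq:derivative}
\Ecal'(w)=\sum_{i,k}\left[\frac{a_{ik}}{(1+t_{ik}w)^2}+\frac{b_it_{ik}}{1+t_{ik}w}\right].
\end{equation}
Each denominator is a factor of $D(w)^2=\prod_{i,k}(1+t_{ik}w)^2$, and the numerators are absolutely summable. Hence $N=\Ecal'D^2$ extends to an entire function with $|N(w)|\le\mathrm{const}\cdot D(|w|)^2$. By Eq.\eqref{eq:Dgrowth}, $z\mapsto N(z^2)$ has exponential type, and its type is zero if $p>2$.

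Suppose that $\rho_p>6\tau$. Then $|\Ecal(w)|\le\exp(-cw^{1/p})$ for some $c>6\tau$ and all large $w$. By Eq.\eqref{eq:stieltjes}, for $n\geq1$,
\[
\Ecal^{(n)}(w)=(-1)^{n-1}n!\int\frac{t^{n-1}}{(1+tw)^{n+1}}\,d\sigma(t),
\]
which is bounded on $(0,\infty)$. Choose $n$ with $c'=c(1-1/n)>6\tau$. Fact (a) on $[w,\infty)$ gives $\Ecal'(w)=O(\exp(-c'w^{1/p}))$. With Eq.\eqref{eq:Dgrowth}, this yields
\[
N(x^2)=O(\exp(-\eta|x|^{2/p})),\qquad x\in\R,
\]
for some $\eta>0$. It follows that $N\equiv0$, by (b) if $p>2$ and by (c) if $p=2$. Thus $E$ is constant, a contradiction.
\end{proof}

\subsection{Proof of the construction with a prescribed error}

Assume the hypotheses of Theorem \ref{thm:prescribed}. For $x\in\ell^\infty(J)$ and $0\leq\gamma\leq1$ put
\[
\psi_k(\gamma)=\frac\gamma{\gamma+\lambda_k},\qquad f_x=\sum_kx_kr_k\psi_k,\qquad g_x=\sum_kx_kr_k^+(1-\psi_k).
\]
Let $\one$ be the constant sequence. The target function is $f=f_{\one}$. Let $\Omega=\{x:\|x-\one\|_\infty\le\frac12\}$.

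We first construct a family of pairs for which $F$ equals $f_x$ up to a constant and a small nonlinear remainder. In these pairs, $C_0$ couples the first coordinate to the second, and $C_1$ couples the second to $\ell^2(J)$. Only $C_2$ connects the first coordinate to $\ell^2(J)$, and $q_2$ enters Eq.\eqref{eq:decomp} with a minus sign. This produces the terms with $r_k>0$. An ordinary shift of the mean produces those with $r_k<0$.

\begin{lemma}\label{lem:family}
There is $L>0$ such that, for every sufficiently small $\varepsilon>0$, there are real numbers $c_{ij}$, $i+j\ge1$, with $|c_{ij}|\le(L\sqrt\varepsilon)^{i+j}$ and the following property. For every $x\in\Omega$ there is an admissible pair, satisfying the last sentence of Theorem \ref{thm:prescribed}, for which
\begin{equation}\label{eq:family}
F(\gamma)=\mathrm{const}+f_x(\gamma)+\sum_{i+j\ge1}c_{ij}\gamma^ig_x(\gamma)^j,\qquad0<\gamma\le1 .
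\end{equation}
The constant may depend on $x$, but the $c_{ij}$ do not.
\end{lemma}

\begin{proof}
For small real $t,y$, consider the matrices
\[
B_0=\begin{pmatrix}2+t&1&0\\1&2+t&0\\0&0&1\end{pmatrix},\qquad B_1=\begin{pmatrix}2+t&0&0\\0&2+t&y\\0&y&1\end{pmatrix}.
\]
Both terms of $\Phi(B_0,B_1,\theta e_1)$ are real analytic in $(t,y)$, since they can be written with inverses, traces and logarithms of determinants. They are even in $y$, by Eq.\eqref{eq:congruence} with $U=\diag(1,1,-1)$. Hence
\[
\Phi(B_0,B_1,\theta e_1)=\theta^2X(t,y^2)+Y(t,y^2),
\]
with $X,Y$ real analytic near $(0,0)$. Taking Schur complements gives
\[
X(t,g)=\frac\beta2\left[\frac{2+t}{(2+t)^2-1}+\frac1{2+t}-\left(2+t-\frac{\alpha^2}{2+t-(1-\alpha)^2g}\right)^{-1}\right],
\]
so that
\[
b:=-\partial_gX(0,0)=\frac{\beta^3}{2(4-\alpha^2)^2}>0 .
\]

Let $T=\diag(\lambda_k)$ and $\theta=(b\varepsilon)^{-1/2}$. Define $v,u\in\ell^2(J)$ by
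\[
v_k=(\varepsilon x_kr_k^+\lambda_k)^{1/2},\qquad u_k=(2x_kr_k^-\lambda_k/\beta)^{1/2}.
\]
These vectors have disjoint supports and lie in $\range(T^{1/2})$. On $\R\oplus\R\oplus\ell^2(J)$ put $m_0=0$, $m_1=(\theta/\varepsilon,0,u)$, and
\[
C_0=\begin{pmatrix}2\varepsilon^{-2}&\varepsilon^{-2}&0\\\varepsilon^{-2}&2\varepsilon^{-2}&0\\0&0&T\end{pmatrix},\qquad C_1=\begin{pmatrix}2\varepsilon^{-2}&0&0\\0&2\varepsilon^{-2}&\varepsilon^{-1}v^*\\0&\varepsilon^{-1}v&T\end{pmatrix}.
\]
Let $Q=\diag(\varepsilon^{-2},\varepsilon^{-2},T)$. Each $C_i$ equals $Q^{1/2}(I+K)Q^{1/2}$ for some $K$ of finite rank. The operator $I+K$ is positive definite once $\|T^{-1/2}v\|^2=\varepsilon g_x(0)<2$, which holds on all of $\Omega$ for small $\varepsilon$. Also $m_1\in\range(Q^{1/2})$ and $m_1\ne0$. Both measures are thus equivalent to $\Ncal(0,Q)$, and the pair is admissible. The eigenvalues of $C_0$ are $\varepsilon^{-2}$, $3\varepsilon^{-2}$ and the $\lambda_k$, and $C_1-C_0$ has rank two.

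Apply Eq.\eqref{eq:congruence} with $U=\diag(\varepsilon,\varepsilon,(T+\gamma I)^{-1/2})$, and put $\tilde v=(T+\gamma I)^{-1/2}v$ and $\tilde u=(T+\gamma I)^{-1/2}u$. Then $Um=(\theta,0,\tilde u)$ and $\tilde u\perp\tilde v$. On $\R^2\oplus\R\tilde v$, the operators $U(C_i+\gamma I)U$ are the matrices $B_i$ with
\[
t=\varepsilon^2\gamma,\qquad y^2=\|\tilde v\|^2=\varepsilon g_x(\gamma).
\]
If $v=0$, the third coordinate is absent, which does not change $\Phi$. On the orthogonal complement both operators are the identity. Therefore
\[
F(\gamma)=\frac{X(\varepsilon^2\gamma,\varepsilon g_x)}{b\varepsilon}+Y(\varepsilon^2\gamma,\varepsilon g_x)+\frac\beta2\|\tilde u\|^2 .
\]

Expand $X$ and $Y$ in power series. The term of $X$ of bidegree $(0,1)$ contributes $-g_x$, and
\[
\frac\beta2\|\tilde u\|^2-g_x=\sum_kx_k(r_k^--r_k^+)(1-\psi_k)=f_x-\sum_kx_kr_k .
\]
Every other nonconstant term, of bidegree $(i,j)$, carries the factor $\varepsilon^{2i+j-1}$ if it comes from $X$, or $\varepsilon^{2i+j}$ if it comes from $Y$. For these terms the exponent is at least $(i+j)/2$. The Taylor coefficients of $X$ and $Y$ grow at most geometrically, which gives Eq.\eqref{eq:family} and the bound on $c_{ij}$.
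\end{proof}

The remainder in Eq.\eqref{eq:family} is small in the uniform norm, but near $\gamma=0$ it may be much larger than $f$. The next lemma lets us absorb it into $x$, up to a multiple of $f$. Let $\Csc$ be the space of continuous functions on $[0,1]$ that vanish at $0$. Consider the Banach space $\Bsc=\R\oplus\ell^\infty(J)\oplus\Csc$, with the sum norm, and the bounded linear map
\[
\ev:\Bsc\to C[0,1],\qquad\ev(c,x,\xi)=c+f_x+f\xi .
\]

\begin{lemma}\label{lem:product}
There is a bounded bilinear product on $\Bsc$ such that $\ev(z\cdot z')=\ev(z)\,\ev(z')$. There is also $\Gamma\in\Bsc$ with $\ev(\Gamma)(\gamma)=\gamma$.
\end{lemma}

\begin{proof}
The map $x\mapsto f_x$ is bounded from $\ell^\infty(J)$ to $\Csc$. Let $xy$ denote the coordinatewise product. Symmetrizing the double sum gives
\[
f_xf_y-f\,f_{xy}=-\frac12\sum_{j\ne k}(x_j-x_k)(y_j-y_k)r_jr_k\psi_j\psi_k .
\]
No term $\psi_k^2$ remains, and for $j\neq k$ we have $\psi_j\psi_k=(\lambda_k\psi_k-\lambda_j\psi_j)/(\lambda_k-\lambda_j)$. Hence
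\[
f_xf_y=f_{x*y}+f\,f_{xy},\qquad(x*y)_k=-\sum_{j\ne k}(x_j-x_k)(y_j-y_k)\frac{r_j\lambda_k}{\lambda_k-\lambda_j}.
\]
By Eq.\eqref{eq:cond}, the rearranged series converges absolutely and $\|x*y\|_\infty\le4\kappa\|x\|_\infty\|y\|_\infty$. The required product is
\[
(c,x,\xi)\cdot(c',x',\xi')=\Big(cc',\ cx'+c'x+x*x',\ f_{xx'}+(c+f_x)\xi'+(c'+f_{x'})\xi+f\xi\xi'\Big).
\]
Finally, multiply the identity $\gamma=\lambda_k\psi_k+\gamma\psi_k$ by $r_k$ and sum over $k$. With $\lambda=(\lambda_k)$, this gives $(\sum_kr_k)\gamma=f_\lambda+f\gamma$. We take $\Gamma=(\sum_kr_k)^{-1}(0,\lambda,\gamma)$.
\end{proof}

We do not need this product to be associative, or $\ev$ to be injective. Products of several factors are formed from left to right.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:prescribed}}]
We have $g_x=\ev(G_x)$, where
\[
G_x=\Big(\sum_kx_kr_k^+,\ (-x_k1_{\{r_k>0\}})_k,\ 0\Big)
\]
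is a bounded linear function of $x$. With the coefficients of Lemma \ref{lem:family}, define
\[
\Psi(x)=(\Psi_0(x),\Psi_1(x),\Psi_2(x))=\sum_{i+j\ge1}c_{ij}\,\Gamma^iG_x^j\in\Bsc,\qquad x\in\Omega .
\]
Since the product is bounded, there is $R$, independent of $\varepsilon$, such that each monomial of degree $n=i+j$ has norm at most $R^n$ and Lipschitz constant at most $nR^n$ on $\Omega$. Choose $\varepsilon$ so small that
\[
\sum_{n\ge1}n(n+1)(LR\sqrt\varepsilon)^n\le\frac12 .
\]
Then the series converges, $\|\Psi\|\le\frac12$, and $\Psi$ is $\frac12$-Lipschitz on $\Omega$. The map $x\mapsto\one-\Psi_1(x)$ is therefore a contraction of $\Omega$ into itself. Let $x$ be its fixed point, and take the corresponding pair from Lemma \ref{lem:family}. By Lemma \ref{lem:product}, on $(0,1]$,
\[
F=\mathrm{const}+f_x+\ev(\Psi(x))=\mathrm{const}'+f_{x+\Psi_1(x)}+f\,\Psi_2(x)=\mathrm{const}'+(1+\Psi_2(x))f .
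\]
Both $f$ and $\Psi_2(x)$ tend to $0$ as $\gamma\to0^+$. By Lemma \ref{lem:decomp}, the last constant is $F(0)$, and Eq.\eqref{eq:prescribed} follows.
\end{proof}

\subsection{Proof of the attainment of the fastest rates}

\begin{lemma}\label{lem:fractions}
Let $(\lambda_k)$ be a strictly decreasing sequence of positive numbers of one of the following kinds:
\begin{enumerate}
\item[(1)] a finite sequence;
\item[(2)] a sequence $(\lambda_k)_{k\geq0}$ with $\lambda_{k+1}\le\lambda_k/2$;
\item[(3)] $\lambda_0=2a$ and $\lambda_k=ak^{-p}$ for $k\ge1$, where $a>0$ and $p\ge2$.
\end{enumerate}
Then the numbers $r_k=\prod_{j\ne k}(1-\lambda_j/\lambda_k)^{-1}$ satisfy Eq.\eqref{eq:cond}, and
\[
\sum_kr_k\frac\gamma{\gamma+\lambda_k}=\prod_k\left(1+\frac{\lambda_k}\gamma\right)^{-1}.
\]
\end{lemma}

\begin{proof}
We first check the two finiteness conditions in Eq.\eqref{eq:cond}, which are trivial in case (1). In case (2), $\lambda_k/|\lambda_k-\lambda_j|\le2$ and
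\[
|r_k|\le\prod_{i=1}^k(2^i-1)^{-1}\prod_{i\ge1}(1-2^{-i})^{-1},
\]
which is summable.

In case (3), we use $|1-s^p|\ge|1-s^2|$ for $s>0$ and the product formula for the sine. For $k\ge1$ they give
\[
\frac1{|r_k|}\ge(2k^p-1)\prod_{j\ge1,\ j\ne k}\left|1-\frac{k^2}{j^2}\right|=\frac{2k^p-1}2 .
\]
Thus $|r_k|\le M\lambda_k$ for some $M$ and all $k\ge0$. Moreover $a|\lambda_j^{-1}-\lambda_k^{-1}|\ge\frac12|j-k|^p$, so
\[
\sum_{j\ne k}\frac{|r_j|\lambda_k}{|\lambda_k-\lambda_j|}\le M\sum_{j\ne k}\frac1{|\lambda_j^{-1}-\lambda_k^{-1}|}\le4aM\sum_{i\ge1}i^{-p}.
\]

In all three cases, partial fractions give
\[
\prod_{k\le n}(1+\lambda_kw)^{-1}=\sum_{k\le n}\frac{r_k}{1+\lambda_kw}\prod_{j>n}\left(1-\frac{\lambda_j}{\lambda_k}\right),\qquad w\geq0.
\]
The last product lies in $(0,1]$ and tends to $1$ as $n$ increases. Dominated convergence gives the stated identity at $w=1/\gamma$, and $\sum_kr_k=1$ at $w=0$.
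\end{proof}

Multiplying the $r_k$ by a nonzero constant preserves Eq.\eqref{eq:cond}. For each sequence in Lemma \ref{lem:fractions} and each $s\ne0$, Theorem \ref{thm:prescribed} thus gives an admissible pair with
\begin{equation}\label{eq:productrate}
E(\gamma)=(s+o(1))\prod_k(1+\lambda_k/\gamma)^{-1}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:universal}(ii)}]
Take case (3) with $p=2$ and $a=c^2/\pi^2$. The product in Eq.\eqref{eq:productrate} equals
\[
\frac\gamma{\gamma+2a}\cdot\frac{c/\sqrt\gamma}{\sinh(c/\sqrt\gamma)}=\left(\frac{\pi^2}c+o(1)\right)\sqrt\gamma\,e^{-c/\sqrt\gamma}.
\]
Choose $s=c/\pi^2$, and identify $\R^2\oplus\ell^2$ with $\Hcal$.
\end{proof}

\begin{lemma}\label{lem:embed}
Let an admissible pair have $m_0=0$, and let $(\nu_k)_{k\geq1}$ be the eigenvalues of $C_0$ in any order. Let $\mu_*$ be nondegenerate, and suppose that $\sum_k(\nu_k/\lambda^*_{n_k}-1)^2<\infty$ for some distinct indices $n_k$. Then some pair in $\Gauss(\Hcal,\mu_*)$ has the same function $F$.
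\end{lemma}

\begin{proof}
Transport the pair by the isometry that sends the $k$-th eigenvector of $C_0$ to the $n_k$-th eigenvector of $C_*$. On the orthogonal complement of the image, give both measures the same independent factor, namely the marginal of $\Ncal(0,C_*)$. Then translate both by $m_*$. These operations preserve $F$ and the equivalence of the two measures. The first measure is now equivalent to $\mu_*$ by the Feldman-H\'ajek Theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:class}}]
The upper bounds on $\rho_p$ and $\rho_2$ are Proposition \ref{prop:six} and Theorem \ref{thm:universal}(i).

Let $p\ge2$, and take the pair in Eq.\eqref{eq:productrate} for case (3). It has $\rho_p=\tau$ by Eq.\eqref{eq:tau}. The eigenvalues of $C_0$ can be listed so that $\nu_k=a(k-3)^{-p}$ for $k\ge4$. Then $\nu_k/\lambda_k^*-1=O(k^{-1}+|\delta_k|)$, and Lemma \ref{lem:embed} applies with $n_k=k$.

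Let $p<2$ and $c>0$. The pair of Theorem \ref{thm:universal}(ii) has $\rho_2=c$, and $\nu_k=a'(k-3)^{-2}$ for $k\geq4$, where $a'=c^2/\pi^2$. Since $2/p>1$, there are distinct positive integers $n_k=(a/a')^{1/p}k^{2/p}+O(1)$. Then $\nu_k/\lambda^*_{n_k}-1=O(k^{-1}+|\delta_{n_k}|)$, and Lemma \ref{lem:embed} applies again.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:general}}]
For (i), choose a subsequence of $(\lambda_k^*)_{k\ge3}$ of kind (2). The product in Eq.\eqref{eq:productrate} is $O(\gamma^n)$ for every $n$. Apply Lemma \ref{lem:embed}, assigning the indices $1$ and $2$ to the two further eigenvalues of $C_0$.

For (ii), use Eq.\eqref{eq:productrate} with $n-2$ numbers $\lambda_k$ and $s=\prod_k\lambda_k$. Conversely, for an admissible pair on $\R^n$, Eq.\eqref{eq:derivative} expresses $\Ecal'$ as a nonzero rational function whose denominator has degree $6n$. For large $w$, it therefore has constant sign and modulus at least a positive multiple of $w^{-6n}$. Since $\Ecal(\infty)=0$, integrating from $w=1/\gamma$ to $\infty$ gives the lower bound.
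\end{proof}

\subsection{Proof of the joint range and the largest overshoot}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:paths}}]
Put $\omega=\sqrt\alpha+\sqrt{1-\alpha}$, so that $\omega^2=1+2\sqrt\beta$.

\emph{Necessity.} Write $F=u-v$, with $u=V+\frac\beta2(q_0+q_1)$ and $v=\frac\beta2q_2$. By Lemma \ref{lem:V}, both functions are nonnegative and nonincreasing. The Cauchy-Schwarz inequality gives
\[
(\alpha+(1-\alpha)t)(1+t^{-1})\ge\omega^2,\qquad t>0.
\]
Applying this to $A_0^{-1/2}A_1A_0^{-1/2}$ yields $\omega^2A_2^{-1}\le A_0^{-1}+A_1^{-1}$. Hence $\omega^2v\le u$, that is, $2\sqrt\beta\,v\le F$. By continuity this also holds at $\gamma=0$. Since
\[
(F(\gamma_{j+1})-F(\gamma_j))^+\le v(\gamma_j)-v(\gamma_{j+1}),
\]
summing over $j\geq i$ gives Eq.\eqref{eq:polytope}, which is a closed condition.

\emph{A three-dimensional example.} For $R>0$, define positive definite matrices on $\R^3$ by
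\begin{align*}
\la x,B_0x\ra&=\alpha^{-1/2}x_1^2+R(x_1-x_2)^2+R^{-1}x_3^2,\\
\la x,B_1x\ra&=(1-\alpha)^{-1/2}x_1^2+R(x_2-x_3)^2+R^{-1}x_3^2 .
\end{align*}
Then $B_2=\alpha B_0+(1-\alpha)B_1$ has the quadratic form
\[
\omega x_1^2+\alpha R(x_1-x_2)^2+(1-\alpha)R(x_2-x_3)^2+R^{-1}x_3^2 .
\]
Recall that $1/\la e_1,B^{-1}e_1\ra=\min\{\la x,Bx\ra:x_1=1\}$. For $B_0,B_1,B_2$, the reciprocals of these minima are
\[
\sqrt\alpha,\qquad\sqrt{1-\alpha},\qquad c_R\in[(\omega+R^{-1})^{-1},\omega^{-1}].
\]
Under the further constraint $x_3=0$, they are $\sqrt\alpha$, $\sqrt{1-\alpha}$ and $(\omega+\beta R)^{-1}$.

Let $N>1$, $\gamma_0=0$ and $\gamma_i=N^{2i}$ for $1\leq i\leq n$. For $0\le k\le l\le n$, consider the pair on $\R^3$ given by
\[
W=\diag(N^{2l+1},N^{2l+1},N^{2k+1}),\qquad C_j=W^{1/2}B_jW^{1/2},\qquad m=W^{1/2}e_1 .
\]
It has $q_j(\gamma)=\la e_1,(B_j+\gamma W^{-1})^{-1}e_1\ra$. As $N\to\infty$, the diagonal of $\gamma_iW^{-1}$ tends to $(0,0,0)$ if $i\le k$, to $(0,0,\infty)$ if $k<i\le l$, and to $(\infty,\infty,\infty)$ if $i>l$. The corresponding limits of $(q_0+q_1-q_2)(\gamma_i)$ are $\omega-c_R$, $\omega-(\omega+\beta R)^{-1}$ and $0$. Thus
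\begin{equation}\label{eq:blocks}
\lim_{R\to\infty}\lim_{N\to\infty}(q_0+q_1-q_2)(\gamma_i)=\omega z_i^{kl},\qquad z_i^{kl}=1_{\{i\le l\}}-\omega^{-2}1_{\{i\le k\}} .
\end{equation}

\emph{Sufficiency.} Let $y$ satisfy Eq.\eqref{eq:polytope}, with $y_0=1$. Put
\[
v_i=\sum_{j=i}^{n-1}(y_{j+1}-y_j)^+,\qquad u_i=y_i+v_i .
\]
Both sequences are nonnegative and nonincreasing, and $\omega^2v_i\le u_i$. We have
\[
y_i=\int_0^{u_0}\left(1_{\{u_i>s\}}-\omega^{-2}1_{\{\omega^2v_i>s\}}\right)ds .
\]
For each $s\in(0,u_0)$, the integrand, as a vector in $i$, is either some $z^{kl}$ with $k\le l$ or some $(1_{\{i\le l\}})_i=z^{ll}/(1-\omega^{-2})$. Hence $y=\sum_{k\le l}\zeta_{kl}z^{kl}$ with $\zeta_{kl}\ge0$.

Take the direct sum of the pairs above over all $k\leq l$, multiplying the mean difference of block $(k,l)$ by $\theta\sqrt{\zeta_{kl}}$. Adding a common nondegenerate Gaussian factor gives an admissible pair on $\Hcal$. The term $V$ does not depend on $\theta$, while the mean term is proportional to $\theta^2$. Let $\theta\to\infty$, then $N\to\infty$, then $R\to\infty$. By Eq.\eqref{eq:blocks}, $F(\gamma_i)/F(0)\to y_i$ for every $i$.

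Finally, for $n=1$, Eq.\eqref{eq:polytope} says that $0\le y_1\le1+1/(2\sqrt\beta)$. The upper endpoint equals $z_1^{01}/z_0^{01}$, so it is approached by a single block on $\R^3$. This proves Eq.\eqref{eq:overshoot}.
\end{proof}

\end{document}
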